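# On the failure of alternating projections for tensors with prescribed higher-order singular values

Claude

*Autonomous unpublished manuscript*

**Abstract** Hackbusch and Uschmajew proposed to construct a tensor with given higher-order singular values by projecting cyclically onto the sets of tensors having the correct singular values in one direction. They left open whether cluster points of this iteration solve the problem when a solution exists. It is shown here that they need not. For real $n\times\dots\times n$ tensors of order $d=3$ with $n\ge7$, or of order $d\ge4$ with $n\ge5$, the method fails on an open set of feasible targets and an open set of starting tensors. The starting tensors can be arbitrarily close to a solution. For $d=3$ and large $n$, the sets can instead be chosen such that the squared error of the normalized singular values stays above $2-12/\sqrt n$ in two directions, while no such error can exceed $2-2/\sqrt n$. The cause is an attracting periodic orbit near the diagonal tensors.

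**Mathematics Subject Classification** 15A18 · 15A69 · 65F18

## 1 Introduction and problem statement

The higher-order singular values of a tensor are the singular values of its $d$ principal matricizations. They govern its approximability in the Tucker format [4]. Hackbusch and Uschmajew [9] asked which configurations of these values occur, and how a tensor with a given feasible configuration can be found. For the second task they suggested replacing the singular values of each matricization in turn by the desired ones. This alternating projection method worked well in their experiments, in particular for small perturbations of a known configuration. They left open both its convergence and the question whether its cluster points have the prescribed singular values [9, Sects. 1.2 and 3.3].

Considerable progress has been made on the surrounding problems. Hackbusch, Kressner and Uschmajew [8] proved the conjectured local independence of the singular values for equal mode sizes, and gave a locally convergent Newton method. Inequalities for the largest singular values were found in [6]. The tensor train analogue and the relation to the quantum marginal problem are treated in [11].

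Three positive results bear on the iteration itself. First, cyclic projections onto smooth manifolds converge locally near a transversal intersection point; see [3]. Second, if all prescribed singular values are equal, the projection is the normalization step of Verstraete, Dehaene and De Moor [12], whose complexity was analysed in [2]. The error then tends to zero for almost every start. Third, Bürgisser et al. [1] showed that every feasible configuration can be approximated from a random start if the directions are corrected by *triangular* matrices instead of projections. One might therefore expect the method of [9] to succeed for every feasible target and almost every start.

We show that this is false. To our knowledge, no example of failure on a set of starting tensors of positive measure was known for this method. The results are the following.

- For $d=3$, $n\ge7$, and for $d\ge4$, $n\ge5$, the method fails on open sets of feasible targets and starting tensors. The targets can be arbitrarily close to equal singular values, and the starting tensors arbitrarily close to a solution (Sect. 4.1). Both formats used to test the method in [9] are covered.
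- For $d=3$ and large $n$, the worst error that can persist on such open sets is $\sqrt2-\Theta(n^{-1/2})$ for tensors of norm one. Up to the constant in the second term, this is the largest distance between any two normalized singular value vectors (Sect. 4.2).
- If zero singular values may be prescribed, failure on an open set of starting tensors occurs in every format having three modes of size at least seven (Sect. 4.3).

The open sets are not quantified and may be very small, so there is no conflict with the experiments in [9]. The formats not listed above remain undecided.

### 1.1 Preliminaries, definitions, notation

Except in Sect. 4.3, tensors are real, of order $d\ge3$, and of size $n\times\dots\times n$. Their indices run through $\mathbb Z_n$. As in [9], $M^{(j)}_{\mathbf X}$ is the $j$-th principal matricization, $G^{(j)}_{\mathbf X}=M^{(j)}_{\mathbf X}(M^{(j)}_{\mathbf X})^{\mathsf T}$ its Gram matrix, and $\sigma^{(j)}_{\mathbf X}$ its decreasingly ordered vector of singular values. Multilinear matrix multiplication is written $(A_1,\dots,A_d)\cdot\mathbf X$.

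Let $\mathscr S$ be the unit sphere in the Frobenius norm. For $\mathbf X\in\mathscr S$, the tuple $\boldsymbol\Sigma_{\mathbf X}=(\sigma^{(1)}_{\mathbf X},\dots,\sigma^{(d)}_{\mathbf X})$ lies in the set $\mathfrak S_\ge$ of $d$-tuples of nonnegative, decreasingly ordered unit vectors. The configurations obtained in this way are called *feasible* and form the set $\mathfrak F$. Openness is understood relative to $\mathscr S$ or $\mathfrak S_\ge$. The configuration with all entries equal to $n^{-1/2}$ is called *flat*.

Given a target $\boldsymbol\Sigma=(\sigma^{(1)},\dots,\sigma^{(d)})$, the projection $\Pi^{(j)}$ replaces the singular values in an SVD of $M^{(j)}_{\mathbf X}$ by $\sigma^{(j)}$. The method of [9] is

$$
\mathbf X_{k+1}=(\Pi^{(d)}\circ\dots\circ\Pi^{(1)})(\mathbf X_k). \tag{1.1}
$$

We call this *sweep $k$*, and its $j$-th projection *step $(k,j)$*. All statements hold for any choice of the SVDs. The error in direction $j$ is

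$$
E_j(\mathbf X)=\|\sigma^{(j)}_{\mathbf X}-\sigma^{(j)}\|_2 .
$$

Trivially, $E_d(\mathbf X_k)=0$ for $k\ge1$.

### 1.2 Problem statement

Special starting tensors can obviously fail, for instance those whose multilinear rank is too small. The relevant questions are therefore the following.

**Problem 1.1** (*Global convergence*) If $\boldsymbol\Sigma\in\mathfrak F$, does $\boldsymbol\Sigma_{\mathbf X_k}\to\boldsymbol\Sigma$ hold for almost every $\mathbf X_0\in\mathscr S$?

**Problem 1.2** (*Small perturbations*) Is there at least a radius $\epsilon>0$, depending only on the format, such that this holds for almost every $\mathbf X_0$ within distance $\epsilon$ of a solution?

**Problem 1.3** (*Persistent error*) How large can the errors remain on an open set of feasible targets and starting tensors?

For comparison, we recall why Problem 1.1 has a positive answer for the flat target, cf. [2,12]. Let $f$ be a nonzero homogeneous polynomial of degree $m>0$ that is invariant under $\mathrm{SL}(n)^d$, such as the hyperdeterminant. Then $\Pi^{(j)}$ multiplies $|f(\mathbf X)|$ by $\det(nG^{(j)}_{\mathbf X})^{-m/(2n)}\ge1$. If $f(\mathbf X_0)\ne0$, these factors tend to one, since $f$ is bounded on $\mathscr S$. Hence the step lengths and the errors tend to zero.

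## 2 A periodic orbit

In this section we construct an orbit of (1.1) on which the largest entries of an almost diagonal tensor move by one position per sweep. From now on we assume

$$
d=3,\ n\ge7,\qquad\text{or}\qquad d\ge4,\ n\ge5. \tag{2.1}
$$

### 2.1 The iteration in terms of scalings

Let the target have positive entries, and let $\mathbf Y$ have invertible Gram matrices. Suppose $\mathbf X$ is a multiple of $(A_1,\dots,A_d)\cdot\mathbf Y$ with invertible $A_j$, and put

$$
H_j=A_j^{\mathsf T}A_j,\qquad B_j=M^{(j)}_{\mathbf Y}\Big(\bigotimes_{l\ne j}H_l\Big)(M^{(j)}_{\mathbf Y})^{\mathsf T}.
$$

Then $G=G^{(j)}_{\mathbf X}$ is a multiple of $A_jB_jA_j^{\mathsf T}$, which is similar to $H_jB_j$.

Let $\varphi_j$ be the operation that keeps the eigenvectors of a matrix and replaces its ordered eigenvalues by a fixed positive multiple of the squared entries of $\sigma^{(j)}$. Up to a factor, $\Pi^{(j)}$ replaces $A_j$ by $(\varphi_j(G)G^{-1})^{1/2}A_j$. It therefore acts as

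$$
H_j\leftarrow\varphi_j(H_jB_j)\,B_j^{-1}. \tag{2.2}
$$

We regard each $H_j$ modulo positive factors. The tuple $H=(H_1,\dots,H_d)$ and $\mathbf Y$ determine $\boldsymbol\Sigma_{\mathbf X}$.

A step is called *regular* if eigenvalues that are replaced by different values are themselves different. Near a regular step, $\varphi_j$ is a linear combination of spectral projectors belonging to separated groups of eigenvalues. So (2.2) is single-valued and smooth in $H$ and $\mathbf Y$ there.

**Lemma 2.1** *For given $\mathbf Y$ and $\boldsymbol\Sigma^*$, let $H^*$ be a fixed point of the map consisting of $n$ sweeps (2.2). Assume that all its steps are regular, and that the derivative of this map at $H^*$ has spectral radius less than one. Let $\mathbf X_k^*$ be corresponding iterates in $\mathscr S$. Then for every $\epsilon>0$, all targets near $\boldsymbol\Sigma^*$ and all starting tensors near $\mathbf X^*_0$ yield*

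$$
\|\sigma^{(j)}_{\mathbf X_k}-\sigma^{(j)}_{\mathbf X^*_k}\|_2<\epsilon\quad\text{for all } j \text{ and } k\ge 0.
$$

*Proof* In local coordinates and a suitable norm, the map sends every small closed ball around $H^*$ into a concentric ball of smaller radius. Fix such a ball. A small change of $\mathbf Y$ changes the map uniformly little on it. The same is true for a small change of the target, because this changes $\varphi_j(G)$ by a uniformly small amount, whichever orthonormal eigenvectors are selected. Hence the ball remains invariant.

Every $\mathbf X_0$ near $\mathbf X^*_0$ is obtained with the same matrices $A_j$ from a tensor near $\mathbf Y$, so its orbit starts at the centre of the ball. If the ball and the perturbations are small enough, the assertion follows by continuity, including for the sweeps between two returns. ∎

### 2.2 Tensors with free support

A set of multi-indices is *free* if no two of its elements differ in exactly one position. A tensor with free support has diagonal Gram matrices, whose diagonal entries are the slice sums of its squared entries. This device is well known from [7]. The cyclic support in the next lemma was used in [6].

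**Lemma 2.2** *If $\boldsymbol\Sigma\in\mathfrak S_\ge$ satisfies $\sum_j\min_i(\sigma_i^{(j)})^2\ge(d-1)/n$, then it is feasible.*

*Proof* On the free set $i_1+\dots+i_d=0$, prescribe the nonnegative squared entries

$$
n^{2-d}\Big(\sum_j(\sigma^{(j)}_{i_j})^2-\frac{d-1}n\Big).
$$

A slice $i_j=i$ contains $n^{d-2}$ of them, and on it every other index is uniformly distributed. Its sum is thus $(\sigma^{(j)}_i)^2$. ∎

The orbit will have a different support. Let $\mathbf 1=(1,\dots,1)$, let $e_j$ be the unit vectors of $\mathbb Z_n^d$, and set

$$
a=e_{d-1}-e_d,\qquad
\mathcal B=\begin{cases}\{(0,2,1)\},&d=3,\\ \{e_j-e_l:j\ne l\}\setminus\{a\},&d\ge4,\end{cases}
\qquad \mathcal A=\{0,a\}\cup\mathcal B .
$$

For an $n$-th root of unity $\chi$, write $\chi^b=(\chi^{b_1},\dots,\chi^{b_d})$. The pairing $\langle z,z'\rangle=\sum_jz_jz'_j$ is bilinear.

**Lemma 2.3** *The multi-indices $b+i\mathbf 1$ with $b\in\mathcal A$, $i\in\mathbb Z_n$, are distinct and form a free set. For $\chi\ne1$, the vectors $\chi^b$, $b\in\mathcal A$, span $\mathbb C^d$.*

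*Proof* For the first assertion, no difference of two distinct elements of $\mathcal A$ may have $d-1$ equal entries. For $d=3$, the differences are $\pm(0,1,-1)$, $\pm(0,2,1)$ and $\pm(0,1,2)$. For $d\ge4$, their nonzero entries are, up to sign and order, $(1,-1)$, $(2,-2)$, $(2,-1,-1)$ or $(1,1,-1,-1)$. In either case no residue occurs more than $d-2$ times.

For $d=3$, the three vectors $\chi^b$ have determinant $(\chi-1)^2(2+\chi^{-1})\neq0$. For $d\ge4$, let $\langle\chi^b,z\rangle=0$ for all $b\in\mathcal A$. Subtracting the equation for $b=0$ gives $z_l=\chi z_j$ for all $j\ne l$. Using three indices we get $\chi z_j=\chi^2z_j$, so $z=0$. ∎

Let $\mathbf Y=\mathbf Y_{s,t}$ have the entries $\sqrt{c_b}$ at $b+i\mathbf 1$ and zeros elsewhere, where

$$
c_0=1,\qquad c_a=s,\qquad c_b=t\quad(b\in\mathcal B).
$$

We will take $0<t\ll s\ll1$. The entries $\sqrt s$ drive the motion, and the entries $\sqrt t$ make it attracting.

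### 2.3 A travelling pulse

Choose parameters satisfying

$$
1<y<w,\qquad \frac xy+\frac yw>2,\qquad (1+x)y<2w. \tag{2.3}
$$

Note that these imply $x>y$. Define $u_j:\mathbb Z_n\to\mathbb R$ by

$$
u_j(0)=x\ \ (j\le d-2),\qquad u_{d-1}(0)=u_{d-1}(1)=y,\qquad u_d(0)=u_d(1)=w,
$$

with all other values equal to one. Let $\boldsymbol\Sigma^*=(\sigma_*^{(1)},\dots,\sigma_*^{(d)})$ be the configuration whose squared entries are proportional to the $u_j$.

For diagonal $H_j=\operatorname{diag}(e^{h_j})$ put $W_b(i)=\exp\sum_lh_l(i+b_l)$. By Lemma 2.3, $H_jB_j$ is diagonal with entries

$$
\lambda_j(i)=W_0(i)\,(1+\nu_j(i)),\qquad \nu_j(i)=\sum_{b\ne0}c_b\,\frac{W_b(i-b_j)}{W_0(i)}. \tag{2.4}
$$

Here $\nu_j$ does not depend on $h_j$. We first study the *forced iteration*, whose step $(k,j)$ is

$$
h_j\leftarrow h_j+\log u_j(\cdot-k)-\log\lambda_j. \tag{2.5}
$$

This is iterative proportional fitting [5] with the moving *profile* $u_j(\cdot-k)$. It coincides with a regular step (2.2) provided that, before the step,

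$$
u_j(i-k)>u_j(i'-k)\quad\Longrightarrow\quad\lambda_j(i)>\lambda_j(i'). \tag{2.6}
$$

The $h_j$ are regarded modulo constants.

**Lemma 2.4** *For $(s,t)$ near $(0,0)$ there is a smooth family $h=h(s,t)$ which sweep $0$ of (2.5) maps to its translate $h(\cdot-1)$. Its orbit has period $n$.*

*Proof* For $s=t=0$, the sweep is affine with linear part

$$
\theta\mapsto\Big(-\sum_{l\ge2}\theta_l,\ \theta_2,\dots,\theta_d\Big).
$$

This map has eigenvalues $0$ and $1$ and commutes with translation. On functions modulo constants, the eigenvalues of translation are the $n$-th roots of unity other than $1$. The difference of the two linear maps is therefore invertible. This gives a unique $h(0,0)$, and the implicit function theorem gives $h(s,t)$. By translation invariance, each further sweep translates $h$ once more. ∎

For $s=t=0$, let $W_b^j$ denote $W_b$ after step $(0,j)$ of this orbit. Then $W_0^j=u_j$. Step $(0,j)$ with $j\ge2$ multiplies $W_b(i)$ by $(u_j/u_{j-1})(i+b_j)$, and step $(1,1)$ multiplies it by $u_1(i+b_1-1)/u_d(i+b_1)$. Together these steps translate $W_b^1$ by one, which determines it up to a constant factor. For $b=a$, the values are thus, up to a common factor $C>0$, as follows, with all unlisted values equal to one.

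$$
\begin{array}{c|cccc}
W_a^j(i)& i=-1&i=0&i=1&i=2\\\hline
j\le d-2& x/y& xw/y^2& w/y&1\\
j=d-1&1& xw/y& w/y&1\\
j=d&1& xw/y& w^2/y^2& w/y
\end{array} \tag{2.7}
$$

**Proposition 2.5** *Let $t=0$. There is $c>0$ such that, for all small $s>0$, condition (2.6) holds along the orbit with $\lambda_j(i)-\lambda_j(i')\ge cs$. If the profile of the preceding step also differs at $i$ and $i'$, then $\lambda_j(i)-\lambda_j(i')\ge c$.*

*Proof* Read direction indices cyclically. Before a step in direction $j$, the function $\lambda_{j-1}$ equals the preceding profile, and

$$
\lambda_j(i)=\lambda_{j-1}(i)+s\,[W_a(i-a_j)-W_a(i-a_{j-1})]. \tag{2.8}
$$

So the second assertion follows from the first. By translation, it suffices to treat the steps $(0,2),\dots,(0,d),(1,1)$. Except in steps $(0,d-1)$ and $(1,1)$, the new profile orders the indices as the preceding one does, and there is nothing to prove.

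In step $(0,d-1)$, the two largest eigenvalues must be at $0$ and $1$. The largest is at $0$, since $x>1$. The others are tied at order zero. By (2.7), the bracket in (2.8) tends to $C$ times

$$
\frac{xw}{y^2}-\frac wy\ \ (i=1),\qquad \frac wy-1\ \ (i=2),\qquad 1-\frac xy\ \ (i=-1),
$$

and to zero for all other $i\ne0$. By the first two conditions in (2.3), the value at $i=1$ is strictly the largest.

In step $(1,1)$, the largest eigenvalue must be at $1$. At order zero, the indices $0$ and $1$ are tied and exceed the others. The bracket at $1$ minus the bracket at $0$ tends to

$$
C\Big(\frac{w^2}{y^2}-\frac wy\Big)-C\Big(\frac{xw}y-\frac{w^2}{y^2}\Big)=\frac{Cw}{y^2}\,\big(2w-(1+x)y\big)>0 .
$$

This completes the proof. ∎

For fixed small $s>0$, the strict inequalities (2.6) persist for small $t>0$. We have thus obtained a periodic orbit of (2.2) consisting of regular steps.

## 3 Stability of the orbit

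It remains to verify the spectral condition of Lemma 2.1. Since the support is free, the derivative of (2.2) along the orbit maps diagonal perturbations of $H$ to diagonal ones, and perturbations with zero diagonal to perturbations with zero diagonal. The two blocks are treated separately.

### 3.1 Off-diagonal perturbations

**Proposition 3.1** *For $t=0$, the off-diagonal block of the derivative of $n$ sweeps has spectral radius $O(\sqrt s)$.*

*Proof* Denote perturbations by a dot, write $[j;i,i']$ for the entry $\dot H_j(i,i')$ with $i\neq i'$, and put $\omega=\sqrt s$. In step $(k,j)$, the derivative of $\varphi_j$ multiplies the $(i,i')$ entry by the divided difference

$$
\kappa=\frac{u_j(i-k)-u_j(i'-k)}{\lambda_j(i)-\lambda_j(i')},
$$

where $\kappa=0$ if the numerator vanishes. Let $H_j'$ be the updated matrix. Differentiating $H_j'B_j=\varphi_j(H_jB_j)$ gives

$$
\dot H_j'(i,i')=\kappa\,\dot H_j(i,i')+\frac{\kappa H_j(i,i)-H'_j(i,i)}{B_j(i',i')}\,\dot B_j(i,i'). \tag{3.1}
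$$

By Proposition 2.5, $\kappa=O(\omega^{-2})$ always, and $\kappa=O(1)$ if the preceding profile differs at $i$ and $i'$. Over one period, the diagonal entries in (3.1) and the scalar factors by which the $H_j$ change are bounded above and away from zero as $s\to0$.

The entry $\dot B_j(i,i')$ receives contributions only from pairs of support points differing in exactly two positions, one of which is $j$. For $t=0$, such a pair consists of $a+i\mathbf 1$ and $m\mathbf 1$, where either $m=i$, or $d=3$ and $m=i\pm1$. Each pair links two variables with a coefficient $O(\omega)$. Up to translation, the connected groups of linked variables are

$$
[d-1;0,1]\;\text{---}\;[d;-1,0]
$$

and, only for $d=3$,

$$
[2;0,2]\;\text{---}\;[1;0,1]\;\text{---}\;[3;-1,1].
$$

All other variables are isolated. By (3.1), each variable $\xi$ is updated according to

$$
|\xi_{\rm new}|=O\Big(|\kappa|\,|\xi|+(1+|\kappa|)\,\omega\sum_{\xi'\text{ linked to }\xi}|\xi'|\Big). \tag{3.2}
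$$

Since $n\ge5$, for every pair $\{i,i'\}$ there is a $k$ with $\{k,k+1\}$ disjoint from it. In that sweep $\kappa=0$. Hence every isolated variable is annihilated once per period.

For a linked group, the spectral radius does not depend on the sweep at which the period begins. We begin with $k=-2$ and variables of size $O(1)$, and apply (3.2) in the order of the directions. Each cell below gives the order of $\kappa$, followed by the resulting bound on the variable after that sweep. For the first group we obtain

$$
\begin{array}{c|cccc}
k&-2&-1&0&1\\\hline
{[d-1;0,1]}&0;\ \omega&\omega^{-2};\ \omega^{-1}&0;\ \omega&1;\ \omega\\
{[d;-1,0]}&1;\ 1&0;\ 1&1;\ 1&0;\ \omega^2
\end{array}
$$

and for the second, using $n\ge7$,

$$
\begin{array}{c|ccccccc}
k&-2&-1&0&1&2&3&4\\\hline
{[1;0,1]}&0;\ \omega&0;\ \omega&1;\ \omega&\omega^{-2};\ \omega^{-1}&0;\ \omega^{-1}&0;\ \omega^{-1}&0;\ \omega\\
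{[2;0,2]}&0;\ \omega^2&\omega^{-2};\ 1&1;\ 1&\omega^{-2};\ \omega^{-2}&1;\ \omega^{-2}&0;\ 1&0;\ \omega^2\\
{[3;-1,1]}&1;\ 1&1;\ 1&1;\ 1&1;\ 1&0;\ 1&0;\ 1&0;\ \omega^2
\end{array}
$$

In the remaining sweeps of the period, $\kappa=0$ for the variables concerned. All of them are therefore $O(\omega)$ at its end. ∎

### 3.2 Diagonal perturbations

On diagonal tuples near the orbit, (2.2) agrees with (2.5). The first step overwrites $h_1$, so it suffices to consider the induced map on $(h_2,\dots,h_d)$. We represent perturbations $\theta_j$ by functions of mean zero and complete them by $\theta_1=-\sum_{l\ge2}\theta_l$. They form a space $T$.

Let $\ell_{k,j}$ be the function $\log(1+\nu_j)$ in step $(k,j)$. After this step, $\log W_0=\log u_j(\cdot-k)-\ell_{k,j}$. The increment of $h_j$ equals that of $\log W_0$, and $\sum_k\log u_j(\cdot-k)$ is constant. Thus $n$ sweeps act, modulo constants, as

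$$
h_j\mapsto h_j-\sum_{k=0}^{n-1}(\ell_{k,j}-\ell_{k,j-1}),\qquad j=2,\dots,d. \tag{3.3}
$$

For $s=t=0$ this is the identity, and a perturbation $\theta\in T$ is unchanged by each step. Define

$$
\gamma_{b,j}=\sum_{i\in\mathbb Z_n}\frac{W_b^j(i)}{u_j(i+b_j)}>0,\qquad \Theta_b(i)=\sum_l\theta_l(i+b_l).
$$

The perturbation multiplies $W_b$ by $e^{\Theta_b}$, and $\Theta_0=0$. By (2.4), the derivative of (3.3) at $h(s,t)$ is therefore a smooth family

$$
L(s,t)=I-sR_a-tR+O(s^2+t^2),\qquad R=\sum_{b\in\mathcal B}R_b,
$$

where

$$
(R_b\theta)_j(i)=\gamma_{b,j}\Theta_b(i-b_j)-\gamma_{b,j-1}\Theta_b(i-b_{j-1}).
$$

With cyclic direction indices, this formula also holds for $j=1$.

The complexification of $T$ is the direct sum, over the $n$-th roots of unity $\chi\ne1$, of the spaces $T_\chi$ of perturbations $\theta_l(i)=z_l\chi^i$ with $\sum_l z_l=0$. On $T_\chi$ we have

$$
R_bz=\langle\chi^b,z\rangle\,\Delta v_b,\qquad v_b=(\gamma_{b,j}\chi^{-b_j})_j,\qquad(\Delta v)_j=v_j-v_{j-1}. \tag{3.4}
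$$

Put $\rho_{bb'}=\langle\chi^b,\Delta v_{b'}\rangle$. Since $a_{d-1}-a_{d-2}=1$, the number

$$
\rho_{aa}=\sum_j\gamma_{a,j}(1-\chi^{a_{j+1}-a_j}) \tag{3.5}
$$

has positive real part. Hence $R_a$ has rank one on $T_\chi$, with nonzero eigenvalue $\rho_{aa}$ and kernel $K_\chi=\{z\in T_\chi:\langle\chi^a,z\rangle=0\}$. Let $P$ be the projection onto the kernel of $R_a$ along its range.

**Definition 3.2** The parameters $(x,y,w)$ are *admissible* if (2.3) holds and, for every $\chi\ne1$, all eigenvalues of $PR$ on $K_\chi$ have positive real part.

**Proposition 3.3** *Let the parameters be admissible. For every sufficiently small $s>0$, the spectral radius of $L(s,t)$ is less than one for all sufficiently small $t>0$.*

*Proof* Write $L(s,0)=I-sN(s)$, with $N$ continuous and $N(0)=R_a$. The kernel of $R_a$ is $K=\{\theta\in T:\Theta_a=0\}$. Adding $\theta\in K$ to $h$ changes neither $W_0$ nor $W_a$, so $N(s)$ vanishes on $K$.

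Zero is a semisimple eigenvalue of $R_a$, and its other eigenvalues have positive real part. For small $s$, the same is therefore true of $N(s)$. Its kernel is $K$, and the corresponding spectral projector $P(s)$ tends to $P$. In particular, for small $s>0$, the eigenvalue $1$ of $L(s,0)$ is semisimple, and all others lie in the open unit disc.

By first-order perturbation theory for semisimple eigenvalues [10, Theorem II.5.4], the eigenvalues of $L(s,t)$ near $1$ are $1-t\mu+o(t)$, where $\mu$ runs through the eigenvalues of $-P(s)\,\partial_tL(s,0)$ on $K$. This operator tends to $PR|_K$ as $s\to0$. So $\operatorname{Re}\mu>0$ for small $s$, which proves the assertion. ∎

### 3.3 Two admissible choices

**Lemma 3.4** *The parameters $(1+5\tau,\,1+\tau,\,1+4\tau)$ are admissible for all small $\tau>0$.*

*Proof* Condition (2.3) holds because both $x/y+y/w-2$ and $2w-(1+x)y$ equal $\tau+O(\tau^2)$. The $\gamma_{b,j}$ depend continuously on $\tau$, so it suffices to check the eigenvalue condition at $\tau=0$. There $h(0,0)=0$ and $v_b=n\overline{\chi^b}$.

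Let $PRz=\mu z$ with $0\ne z\in K_\chi$. By (3.4), $\mu z=\Delta q$, where

$$
q=n\sum_{b\in\mathcal B}\langle\chi^b,z\rangle\,\overline{\chi^b}+\alpha\,\overline{\chi^a}
$$

for some $\alpha\in\mathbb C$. Lemma 2.3 gives

$$
z^*q=n\sum_{b\in\mathcal B}|\langle\chi^b,z\rangle|^2>0.
$$

In particular, $q$ is not a multiple of $\mathbf 1$, so $\Delta q\ne0$. Now

$$
(\operatorname{Re}\mu)\,q^*z=\operatorname{Re}(q^*\Delta q)=\tfrac12\|\Delta q\|_2^2>0 ,
$$

and hence $\operatorname{Re}\mu>0$. ∎

**Lemma 3.5** *For $d=3$, the parameters $(6,\,3,\,n^2/20)$ are admissible for all large $n$.*

*Proof* Condition (2.3) holds once $w>21/2$. Let $b=(0,2,1)$. The rule that gave (2.7) yields, up to a common factor and with all unlisted values equal to one,

$$
\begin{array}{c|ccc}
W_b^j(i)&i=-2&i=-1&i=0\\\hline
j=1&x/y&x/(yw)&x/w\\
j=2&1&x/w&x/w\\
j=3&1&x/y&x/y
\end{array}
$$

Thus $(\gamma_{b,j})_j$ is proportional to $n(1,1,1)+O(1)$. By (2.7), $(\gamma_{a,j})_j$ is proportional to $\frac w9(4,9,19)+O(n)$. Positive factors do not affect admissibility, so we may rescale these vectors such that, as $n\to\infty$,

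$$
(\gamma_{a,j})_j\to(4,9,19),\qquad(\gamma_{b,j})_j\to(1,1,1). \tag{3.6}
$$

The space $K_\chi$ is one-dimensional, and the eigenvalue in question is

$$
\mu=(\rho_{aa}\rho_{bb}-\rho_{ab}\rho_{ba})/\rho_{aa}.
$$

The cross product of

$$
\Delta^{\mathsf T}\chi^a=(1-\chi,\ \chi-\chi^{-1},\ \chi^{-1}-1)\quad\text{and}\quad\Delta^{\mathsf T}\chi^b=(1-\chi^2,\ \chi^2-\chi,\ \chi-1)
$$

is $-|\chi-1|^2(2\chi+1)\mathbf 1$. By the Cauchy–Binet formula, the numerator of $\mu$ equals $-|\chi-1|^2(2\chi+1)\det(\mathbf 1,v_a,v_b)$. By (3.5),

$$
\rho_{aa}=-\chi^{-2}(\chi-1)\,p(\chi),\qquad p(\chi)=(\gamma_{a,1}+\gamma_{a,3})\chi^2-\gamma_{a,2}(\chi+1).
$$

Hence $\mu$ is a positive multiple of $Q(\chi)/(\chi-1)$, where

$$
Q(\chi)=(2\chi+1)\,\chi^2\det(\mathbf 1,v_a,v_b)\,p(\chi^{-1}).
$$

This is a Laurent polynomial of bounded degree whose real coefficients depend continuously on the six numbers $\gamma_{a,j},\gamma_{b,j}$. On the unit circle,

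$$
\operatorname{Re}\frac{Q(\chi)}{\chi-1}=\operatorname{Re}\frac{Q(\chi)-Q(1)}{\chi-1}-\frac{Q(1)}2 .
$$

The right side is a trigonometric polynomial, and it converges uniformly under (3.6). So it is enough to show that its limit is bounded below by a positive constant. In the limit,

$$
\begin{aligned}
\frac{Q(\chi)}{\chi-1}&=(2\chi+1)(19\chi^2+19\chi-13)(23\chi^{-2}-9\chi^{-1}-9)\\
&=-342\chi^3-855\chi^2+424\chi+1491-44\chi^{-1}-299\chi^{-2}.
\end{aligned}
$$

With $r=\operatorname{Re}\chi\in[-1,1]$, the real part is

$$
(1-r^2)(2308+1368r)+337+38r\ \ge\ 299 ,
$$

as required. ∎

## 4 Open sets of failure

The results of the preceding sections combine as follows.

**Proposition 4.1** *Assume (2.1), and let $(x,y,w)$ be admissible. Let $\mathbf D\in\mathscr S$ be the nonnegative diagonal tensor with squared diagonal entries proportional to $u_d(\cdot+1)$. For every $\eta>0$ there are a neighbourhood $\mathfrak U$ of $\boldsymbol\Sigma^*$ and a nonempty open set $\mathscr U\subset\mathscr S$ within distance $\eta$ of $\mathbf D$ such that, for all $\boldsymbol\Sigma\in\mathfrak U$ and $\mathbf X_0\in\mathscr U$,*

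$$
\|\sigma^{(j)}_{\mathbf X_k}-\sigma_*^{(d)}\|_2<\eta\quad\text{for all } j \text{ and } k\ge0 .
$$

*Proof* Choose first $s>0$ and then $t>0$ small. By Proposition 2.5, the orbit of Lemma 2.4 consists of regular steps. The off-diagonal block depends continuously on $t\ge0$, so Propositions 3.1 and 3.3 show that Lemma 2.1 applies.

For $s=t=0$, the forced orbit starts at $\mathbf D$, and each sweep translates its entries. All singular value vectors of these tensors equal $\sigma_*^{(d)}$. The assertion now follows from the continuity of $h(s,t)$ and Lemma 2.1. ∎

After each sweep, all directions thus have nearly the singular values intended for the last one.

### 4.1 Small perturbations

The first theorem answers Problems 1.1 and 1.2 in the negative.

**Theorem 4.2** *Let $d=3$ and $n\ge7$, or $d\ge4$ and $n\ge5$. For every $\epsilon\in(0,1)$ there are a nonempty open set $\mathfrak U\subset\mathfrak F$ within distance $\epsilon$ of the flat configuration and a nonempty open set $\mathscr U\subset\mathscr S$ such that the following hold for all $\boldsymbol\Sigma\in\mathfrak U$ and $\mathbf X_0\in\mathscr U$.*

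1. *There is a tensor $\mathbf Z$ with $\boldsymbol\Sigma_{\mathbf Z}=\boldsymbol\Sigma$ and $\|\mathbf Z-\mathbf X_0\|_F<\epsilon$.*
2. *The iterates (1.1) satisfy $E_j(\mathbf X_k)\ge(1-\epsilon)E_j(\mathbf X_0)>0$ for all $j<d$ and $k\ge0$.*

*In particular, no cluster point of the iterates has the prescribed singular values.*

*Proof* Let $\mathbf J\in\mathscr S$ be the diagonal tensor with equal positive diagonal entries. Consider the linear map sending real weights on the support of Lemma 2.3 to their slice sums. The kernel of its transpose consists of the tuples $(f_l)$ with $\sum_lf_l(i+b_l)=0$ for all $b\in\mathcal A$ and all $i$. By Fourier expansion and Lemma 2.3, all these $f_l$ are constant. The map is therefore onto the space of tuples with equal total sums.

For small $s',t'>0$, the normalized tensor $\mathbf Y_{s',t'}$ lies within $\epsilon/4$ of $\mathbf J$. It has flat singular values and is positive on this support. By perturbing its squared entries, we realize every configuration in an open neighbourhood $\mathfrak V$ of the flat one by a tensor within $\epsilon/2$ of $\mathbf J$. We may assume that $\mathfrak V$ has diameter less than $\epsilon$.

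Take the parameters of Lemma 3.4, with $\tau$ so small that $\boldsymbol\Sigma^*\in\mathfrak V$ and $\|\mathbf D-\mathbf J\|_F<\epsilon/4$. The numbers $\delta_j=\|\sigma_*^{(d)}-\sigma_*^{(j)}\|_2$ are positive for $j<d$. Apply Proposition 4.1 with $\eta<\epsilon/4$, and shrink $\mathfrak U$ so that it lies in $\mathfrak V$ and within $\eta$ of $\boldsymbol\Sigma^*$. This gives the first assertion. It also gives $|E_j(\mathbf X_k)-\delta_j|<2\eta$ for all $k$, which implies the second assertion if $\eta$ is small enough. ∎

*Remark 4.3* Being open, $\mathfrak U$ can be shrunk to consist of configurations with positive, strictly decreasing entries. The failure is thus not caused by exact multiplicities or by the boundary of $\mathfrak F$, although the prescribed values in our examples are tightly clustered. The theorem also shows that the convergence result for the flat target, recalled in Sect. 1.2, extends to no neighbourhood of that target.

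### 4.2 The largest persistent error

The next theorem answers Problem 1.3 asymptotically for third-order tensors.

**Theorem 4.4** *Let $d=3$ and let $n$ be sufficiently large. There are nonempty open sets $\mathfrak U\subset\mathfrak F$ and $\mathscr U\subset\mathscr S$ such that, for all $\boldsymbol\Sigma\in\mathfrak U$ and $\mathbf X_0\in\mathscr U$,*

$$
E_j(\mathbf X_k)^2\ge2-\frac{12}{\sqrt n},\qquad j=1,2,\quad k\ge0 .
$$

*On the other hand, $E_j(\mathbf X)^2\le2-2/\sqrt n$ for every target and every $\mathbf X\in\mathscr S$.*

*Proof* Take the parameters of Lemma 3.5. For $n>90$, the smallest squared entries of the three vectors in $\boldsymbol\Sigma^*$ have the sum

$$
\frac1{n+5}+\frac1{n+4}+\frac1{n^2/10+n-2}>\frac2n-\frac9{n^2}+\frac1{n^2/10+n}>\frac2n .
$$

By Lemma 2.2, a neighbourhood of $\boldsymbol\Sigma^*$ is feasible. For $j=1,2$, using $1+\sqrt6<2\sqrt3$ and $w=n^2/20$, we have

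$$
\langle\sigma_*^{(j)},\sigma_*^{(3)}\rangle\le\frac{n+2\sqrt{3w}}{\sqrt{2wn}}=\frac{\sqrt{10}+\sqrt6}{\sqrt n}<\frac6{\sqrt n}.
$$

Hence $\|\sigma_*^{(j)}-\sigma_*^{(3)}\|_2^2>2-12/\sqrt n$. The lower bound follows from Proposition 4.1 with $\eta$ and $\mathfrak U$ small enough.

For the upper bound, let $f_m=m^{-1/2}(1,\dots,1,0,\dots,0)$ have $m$ nonzero entries. Every nonnegative, decreasingly ordered unit vector is a nonnegative combination of the $f_m$. By the triangle inequality, its coefficients sum to at least one. Since $\langle f_m,f_{m'}\rangle\ge n^{-1/2}$, any two such vectors have inner product at least $n^{-1/2}$. ∎

### 4.3 Other formats

**Corollary 4.5** *Let $d\ge3$ and $n_1\ge\dots\ge n_d$ with $n_3\ge7$. In $\mathbb R^{n_1\times\dots\times n_d}$ there are a feasible target, possibly with zero entries, and a nonempty open set of starting tensors for which $\inf_{k\ge1}E_1(\mathbf X_k)>0$.*

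*Proof* Put $n=n_3$. Take the feasible third-order target $\boldsymbol\Sigma^*$ and the periodic iterates $\mathbf X^*_k$ underlying Theorem 4.2. Embed them by appending zeros, and prescribe $(1,0,\dots,0)$ in the directions $j>3$.

At the embedded $\mathbf X_0^*$, all steps of the first sweep are regular, so this sweep is continuous there. Nearby, each step multiplies by a matrix in one direction and does not increase the ranks in the others. For $\mathbf X_0$ near the embedded $\mathbf X_0^*$, the tensor $\mathbf X_1$ thus has multilinear rank $(n,n,n,1,\dots,1)$. It equals $(V_1,\dots,V_d)\cdot\mathbf C$, where the $V_j$ have orthonormal columns and $\mathbf C$ is close to $\mathbf X_1^*$.

All further sweeps act on $\mathbf C$ as the third-order iteration. By translation symmetry, Lemma 2.1 applies at $\mathbf X_1^*$ and gives the assertion. ∎
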